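# Optimal rates for unsupervised parameter selection with the elastic net

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Vito, Kereta and Naumova proposed to tune the elastic net against a proxy of the signal learned from noisy samples. For denoising an $h$-sparse vector in $\mathbb R^m$ under Bernoulli noise of level $\sigma$, they bounded the distance to the best parameter by a sampling error plus $\sigma\sqrt{h/m}$. We improve both terms for their rule. We also show that the minimax error in their model is $\sigma\sqrt h/m$, and that a corrected rule attains it with $O(\log m)$ samples. More generally, we determine the minimax error for a class of noise laws that includes Gaussian and uniform noise, and we give upper bounds that tolerate signal entries below the noise. Finally, we bound the parameter error for general forward matrices under the prediction loss, and prove that no such bound is possible under the Euclidean loss.

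## 1 Introduction

In a linear inverse problem one observes $y=Ax+\sigma w\in\mathbb R^m$, where $A\in\mathbb R^{m\times d}$ is known and $w$ is noise, and one seeks the signal $x$. For sparse signals a standard reconstruction is the elastic net [ZH05],
$$z^t=\operatorname*{argmin}_z\ t\|Az-y\|^2+(1-t)J(z),\qquad J(z)=\|z\|_1+\alpha\|z\|^2 .$$
The best parameter $t_{\rm opt}\in[0,1]$ minimizes $\|z^t-x\|$. We ask how accurately it can be found from $y$ and $N$ further noisy observations, when $\sigma$ is unknown and no clean signal is available.

**Existing parameter selection methods.** Tuning by risk estimation is analyzed in [DJ95, BZ21, MM21], and tuning from clean examples in [CDMRV23]. These works control the loss or the risk of the reconstruction. Locating the random minimizer of the loss is a different problem. For linear smoothers, its intrinsic limits were studied in [HM87, HJ92].

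**Elastic net regularization.** Building on [DFN16], De Vito, Kereta and Naumova [DKN18] (see also [KN22]) replace $x$ in the loss by a proxy obtained from principal component analysis (PCA) of the samples. Let $\widehat t$ be the resulting parameter. Their main result, Theorem 3.4, assumes $A=\mathrm{Id}$, independent noise entries $\pm1$, and $|x_i|\ge2\sigma$ on a fixed support of size $h$. At fixed confidence, and for a signal covariance with nonzero eigenvalues of order one, it reads
$$|t_{\rm opt}-\widehat t|\lesssim\sqrt{\frac{h+\sigma^2m}{N}}+\sigma\sqrt{\frac hm},\qquad N\gtrsim h+\sigma^2m. \tag{1}$$
For bounded $y$ they replace $h+\sigma^2m$ by $\log(h+m)$; the constants in that proof depend on the bound on $\|y\|$. Gaussian noise and general matrices are treated by experiments only. We know of no later improvement of (1).

Under the same conventions, our results cover two settings.

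1. *Denoising.* In the model of (1), and for $N\gtrsim h+\sigma m\log(2h)$, the same rule satisfies
$$|t_{\rm opt}-\widehat t|\lesssim\frac{\sigma\sqrt h+\alpha\sigma^2h}{m}+\sigma\sqrt{\frac h{mN}}+\frac{\sigma^2h}{N}. \tag{2}$$
For smaller $N\gtrsim h$ the error is $\lesssim\sigma^2m\log(2h)/N$. For a class of noise laws, and signals above the noise, the minimax error is $\sigma\sqrt h/K$ with an explicit $K$. A corrected rule attains it with $N\gtrsim\log m$, without knowing the noise law.

   | Noise | $K$ | Minimax parameter error |
   |---|---|---|
   | Bernoulli | $\asymp m$ | $\sigma\sqrt h/m$ |
   | uniform | $\asymp\sqrt{mh}$ | $\sigma/\sqrt m$ |
   | Gaussian | $\asymp h\log(m/h)$ | $\sigma/(\sqrt h\log(m/h))$ |

2. *General matrices.* Under a larger signal gap, we bound the parameter error for the loss $\|A(z^t-x)\|$. The noise is any isotropic sub-Gaussian vector, and $A$ need not be injective. For the loss $\|z^t-x\|$, no rule has error $o(\sigma)$, even for a matrix with condition number $\sqrt3$.

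In both settings the proofs reduce the optimal parameter, up to a controlled error, to the root of a monotone equation in which only one scalar is unobserved.

### 1.1 Outline

Section 2 introduces the model and the estimators. Section 3 proves the upper and lower bounds for denoising. Section 4 treats general matrices, and Section 5 lists what remains open. Two proofs are in the Appendix.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $A^\dagger$ for the pseudoinverse. The submatrix $A_I$ and subvector $v_I$ have column or entry indices in $I$; subvectors are padded with zeros when needed. We set
$$\Sigma(\xi)=\mathbb E\,\xi\xi^\top,\qquad\|\xi\|_{\psi_2}=\sup_{\|v\|=1}\sup_{q\ge1}q^{-1/2}(\mathbb E|\langle v,\xi\rangle|^q)^{1/q},$$
and $\widehat\Sigma(\xi)$ is the empirical version of $\Sigma(\xi)$ from $N$ independent copies. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the number $M$ in (A3).

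Throughout, $u\ge1$. We use two standard consequences of a net argument [V18, Ch. 4], each valid with probability at least $1-e^{-u}$:
$$\|P\xi\|\lesssim\|\xi\|_{\psi_2}\|P\|\sqrt{r+u}\quad\text{if $P$ is a fixed matrix of rank at most }r, \tag{3}$$
$$\|\widehat\Sigma(\xi)-\Sigma(\xi)\|\lesssim\|\xi\|_{\psi_2}^2\Big(\sqrt{\tfrac{r+u}N}+\tfrac{r+u}N\Big)\quad\text{if }\operatorname{rank}\Sigma(\xi)\le r. \tag{4}$$

## 2 Problem setting

Let $\eta=\sigma w$, $y=Ax+\eta$, $\|A\|\le1$ and $\alpha\ge0$. We always assume:

- **(A1)** $\|x\|_{\psi_2}\le1$.
- **(A2)** The range of $\Sigma(x)$ is $\operatorname{span}\{e_i:i\in S\}$, where $|S|=h$, and $A_S$ is injective.
- **(A3)** The noise $w$ is centered and independent of $x$, $\Sigma(w)=\mathrm{Id}$, and $\max\{\|w\|_{\psi_2},\sigma,\alpha\}\le M$.

The training set consists of $N$ copies of $y$, independent of each other and of $(x,w)$. As in the theory of [DKN18], $h$ is known and $S$ is not. Let $\Pi$ be the orthogonal projection onto $\operatorname{range}A_S$, let $\Pi^\perp=\mathrm{Id}-\Pi$, and let $\lambda_h\le2$ be the least nonzero eigenvalue of $\Sigma(Ax)$.

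### 2.1 Empirical estimators

The PCA estimator $\widehat\Pi$ projects onto the $h$ leading eigenvectors of $\widehat\Sigma(y)$. For injective $A$ we also use the set $\widetilde S$ of indices of the $h$ largest diagonal entries of $\widehat\Sigma(A^\dagger y)$. This is the diagonal selection of Johnstone and Lu [JL09]. The following routine estimates are proved in Appendix A.1.

**Lemma 2.1.** *Each statement holds with probability at least $1-Ce^{-u}$.*

1. *If $N\ge C(h+u)/\lambda_h^2$, then $\|\widehat\Pi-\Pi\|\lesssim\sigma\lambda_h^{-1}\sqrt{(m+u)/N}$.*
2. *Let $A=\mathrm{Id}$, or let $A$ be injective with $\sigma^2\|A^\dagger\|^2\le\lambda_h/2$. If $N\ge C(\log d+u)/\lambda_h^2$, then $\widetilde S=S$.*

From now on we condition on the training set. Thus $\widehat\Pi$ may be any fixed orthogonal projection of rank $h$. With $\epsilon=\|\widehat\Pi-\Pi\|$,
$$\|\widehat\Pi\Pi^\perp\|\le\epsilon,\qquad\|\Pi(\mathrm{Id}-\widehat\Pi)\Pi\|=\|(\mathrm{Id}-\widehat\Pi)\Pi\|^2\le\epsilon^2. \tag{5}$$

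### 2.2 Elastic net minimization

Assume that $\alpha>0$ or that $A$ is injective. Put $\tau=(1-t)/(2t)$. Then $z_\tau:=z^t$ minimizes
$$F_\tau(z)=\|Az-y\|^2+2\tau J(z).$$
At $\tau=0$ we take the least-squares solution with the smallest $J$. The path is continuous on $[0,\infty)$ and vanishes for large $\tau$; see [DKN18, §2.2] for $\alpha>0$, and use strong convexity for injective $A$. It satisfies
$$A^\top(y-Az_\tau)=\tau(q_\tau+2\alpha z_\tau),\qquad q_\tau\in\partial\|\cdot\|_1(z_\tau). \tag{6}$$

For $A=\mathrm{Id}$, the entries of $z_\tau$ are $\operatorname{sgn}(y_i)(|y_i|-\tau)_+/(1+2\alpha\tau)$. Set
$$s=\frac{\tau}{1+2\alpha\tau},\qquad a_i=1+2\alpha|y_i|,\qquad b_i=\operatorname{sgn}(y_i)a_i,\qquad\theta_i=\frac{|y_i|}{a_i}.$$
Then $z^t_i=b_i(\theta_i-s)_+$, so the path is piecewise linear in $s$ for every $\alpha$. Moreover,
$$\Big|\frac{dt}{ds}\Big|=\frac{2(1+2\alpha\tau)^2}{(1+2\tau)^2}\lesssim1,\qquad\Big|\frac{dt}{ds}\Big|\gtrsim1\quad\text{if }\tau\le M. \tag{7}$$

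### 2.3 Quadratic loss functionals

For $v\in\mathbb R^m$ let $R_v=\|Az^t-v\|^2$. Define
$$t_{\rm opt}=\operatorname*{argmin}_t\|z^t-x\|,\qquad t_A=\operatorname*{argmin}_tR_{Ax},\qquad\widehat t=\operatorname*{argmin}_tR_{\widehat\Pi y}.$$
All minima are global over $[0,1]$, and ties are resolved in favor of the largest $t$. For $A=\mathrm{Id}$ we have $t_A=t_{\rm opt}$, and $\widehat t$ is the parameter in (1). For general $A$, the function $R_{\widehat\Pi y}$ is the modified loss of [DKN18, §2.3].

## 3 Parameter error

In this section $A=\mathrm{Id}$ and $n:=m-h\ge h$. For $r\ge0$ put
$$p(r)=\mathbb P(|w_1|>r),\qquad\varphi(r)=\mathbb E(|w_1|-r)_+,\qquad\chi(r)=\varphi(r)/p(r).$$
We add the following assumption.

- **(A4)** The entries of $w$ are i.i.d. and symmetric, and $\chi$ is nonincreasing on $\{p>0\}$.

Since $\chi(r)=\int_0^\infty p(r+v)/p(r)\,dv$, the monotonicity holds whenever $p$ is log-concave. This covers Bernoulli, uniform and Gaussian noise.

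For $\gamma>0$ let $r_\gamma$ be the unique solution of
$$n\varphi(r_\gamma)=\gamma hr_\gamma,\qquad\text{and set}\qquad K=np(r_1).$$
For Gaussian noise, $r_1$ is the classical minimax soft threshold at sparsity $h/m$ (see [DMM09]). The number $K$ is the expected count of off-support noise entries above this threshold.

### 3.1 Sub-Gaussian noise

We replace the gap assumption by a count of weak entries. Fix numbers $\beta\in[\sigma,M]$ and $g\ge0$ such that, with probability at least $1-e^{-u}$,
$$\|\eta\|_\infty\le\beta\qquad\text{and}\qquad\#\{i\in S:|x_i|<2\beta\}\le g. \tag{8}$$
The model of (1) has $\beta=\sigma$ and $g=0$. Write
$$\bar s=\frac\beta{1+2\alpha\beta},\qquad\mu=2\alpha\sigma^2h,\qquad\omega=\epsilon(\epsilon+\sigma)\sqrt{\log h+u},$$
$$L_\epsilon=(\sigma+\epsilon)\sqrt{u(h+u)}+\epsilon^2(h+u)+g\beta,$$
and let $L_0$ be the last expression at $\epsilon=0$. Our main object is the increasing, concave, piecewise linear function
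$$\Phi(s)=s\|a_S\|^2-\sum_{j\notin S}a_j^2(\theta_j-s)_+ .$$
We call $s\in[0,\bar s]$ an *$L$-root at level $\mu'$* if
$$s>0\ \Rightarrow\ \Phi(s)\le\mu'+L,\qquad s<\bar s\ \Rightarrow\ \Phi(s)\ge\mu'-L.$$
Let $s_{\rm opt}$ and $\widehat s$ correspond to $t_{\rm opt}$ and $\widehat t$.

**Lemma 3.1.** *With probability at least $1-Ce^{-u}$, the point $s_{\rm opt}$ is a $CL_0$-root at level $\mu$, and $\widehat s\lesssim\beta+\omega$. If $\omega\le c\beta$, then on the same event $\widehat s$ is a $CL_\epsilon$-root at level $0$.*

*Proof.* We intersect (8) with a bounded number of events of probability at least $1-Ce^{-u}$. By (3), the norms $\|x\|$, $\|y_S\|$ and $\|a_S\|$ are $\lesssim\sqrt{h+u}$. The function $R_v$ is continuous in $s$, and away from the points $\theta_i$,
$$\tfrac12R_v'(s)=\sum_{\theta_i>s}\big(sa_i^2-b_i(y_i-v_i)\big). \tag{9}$$

*Localization.* If $\theta_i>s\ge\bar s$, then $|y_i|>\beta$. Hence $i\in S$ and $sa_i\ge\max\{\beta,s\}$. By (9), the least minimizer of $R_v$ is at most $\max\{\bar s,\|(y-v)_S\|_\infty\}$. It is at most $\bar s$ if
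$$\|(y-v)_S\|_\infty\le\beta. \tag{10}$$
Condition (10) holds for $v=x$. For $v=\widehat\Pi y$ we have
$$\zeta:=(y-v)_S=\Pi(\mathrm{Id}-\widehat\Pi)\Pi y-\Pi\widehat\Pi\Pi^\perp\eta .$$
By (5), $\|\zeta\|_{\psi_2}\lesssim\epsilon^2+\sigma\epsilon$, so a union bound gives $\|\zeta\|_\infty\lesssim\omega$. Thus $\widehat s\lesssim\beta+\omega$, and (10) holds if $\omega\le c\beta$.

*Reduction to $\Phi$.* Assume (10) and let $s<\bar s$. An index $i\in S$ missing from (9) has $|y_i|<\beta$, hence $|x_i|<2\beta$. There are at most $g$ such indices, and each would contribute $O(\beta)$. With $b(s)=\sum_{j\notin S,\,\theta_j>s}b_je_j$, we obtain
$$\big|\tfrac12R_v'(s)-\Phi(s)+\langle b_S,y-v\rangle-\langle b(s),v\rangle\big|\lesssim g\beta. \tag{11}$$

*The true loss.* For $v=x$ we have $\langle b(s),v\rangle=0$. The signs of $y_i$ and $x_i$ differ for at most $g$ indices in $S$, so
$$\langle b_S,\eta\rangle=\langle\operatorname{sgn}x+2\alpha x,\eta\rangle+2\alpha\|\eta_S\|^2+O(g\beta).$$
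Conditionally on $x$, (3) bounds the first term by $C\sigma\sqrt{u(h+u)}$. Bernstein's inequality gives $|\|\eta_S\|^2-\sigma^2h|\lesssim\sigma^2(\sqrt{hu}+u)$. Therefore $|\frac12R_x'-\Phi+\mu|\lesssim L_0$ on $(0,\bar s)$.

*The empirical loss.* The vector $\Pi^\perp\eta$ is independent of $y_S$. Hence (3) and (5) give
$$|\langle b_S,\zeta\rangle|\lesssim\epsilon^2(h+u)+\sigma\epsilon\sqrt{u(h+u)},\qquad\|\widehat\Pi\Pi^\perp\eta\|\lesssim\sigma\epsilon\sqrt{h+u}.$$
Now condition on $y_S$ and on $(|\eta_j|)_{j\notin S}$, with all these moduli at most $\beta$. The vectors $b(s)$ are then partial sums, in a fixed order, of independent symmetric vectors, and $\|b(0)\|_{\psi_2}\lesssim1$. Lévy's inequality gives
$$\mathbb P\big(\sup_s\|Pb(s)\|>r\big)\le2\,\mathbb P\big(\|Pb(0)\|>r\big)$$
for every fixed matrix $P$. Apply (3) with $P=(\Pi^\perp\widehat\Pi y_S)^\top$ and with $P=\widehat\Pi\Pi^\perp$. Uniformly in $s$,
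$$|\langle b(s),\widehat\Pi y\rangle|\le|\langle b(s),\widehat\Pi y_S\rangle|+\|\widehat\Pi b(s)\|\,\|\widehat\Pi\Pi^\perp\eta\|\lesssim\epsilon\sqrt{u(h+u)}+\sigma\epsilon^2(h+u).$$
So $|\frac12R_{\widehat\Pi y}'-\Phi|\lesssim L_\epsilon$ on $(0,\bar s)$. Both root properties now follow from the signs of the one-sided derivatives at a minimizer. ∎

The next lemma shows that $K$ is the slope of $\Phi$ in the relevant range. Let $\theta^*=\max_{j\notin S}\theta_j$.

**Lemma 3.2.** *We have $r_1\gtrsim1$ and $K\gtrsim h$. If $u+g\le ch$, there are deterministic $0<s_-<s_+$ such that, with probability at least $1-Ce^{-u}$,*
$$s_+<\theta^*\le\bar s,\qquad\Phi(s_-)\le-c\sigma h,\qquad\Phi(s_+)\ge\mu+\sigma h/2,$$
*and $\Phi'\gtrsim K$ on $(0,s_+)$, while $\Phi'\lesssim K$ on $(s_-,\infty)$.*

*Proof.* For $0\le r<1$, Cauchy–Schwarz gives
$$1-r^2\le\mathbb E(w_1^2-r^2)_+\le\varphi(r)^{1/2}\big(\mathbb E(|w_1|+1)^3\big)^{1/2}.$$
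Since $\varphi(r_\gamma)\le\gamma r_\gamma$, it follows that $(1-r_\gamma)_+^2\lesssim\gamma r_\gamma$. Hence $r_\gamma\ge1-C\sqrt\gamma$, and $\gamma r_\gamma\gtrsim1$ for $\gamma\ge1$. Also $\varphi(0)\gtrsim1$ and $p(0)\ge\varphi(0)^2$, so $\chi\le\chi(0)\lesssim1$.

We have $np(r_\gamma)=\gamma hr_\gamma/\chi(r_\gamma)$, and $r_\gamma$ decreases with $\gamma$. By (A4),
$$K\gtrsim h,\qquad np(r_\gamma)\ge\gamma K\ \ (\gamma\le1),\qquad K\le np(r_\gamma)\le\gamma K\ \ (\gamma\ge1). \tag{12}$$
From $\varphi'=-\varphi/\chi$ and (A4) we get $\varphi(r+v)\le\varphi(r)e^{-v/\chi(r)}$. Thus, for $k\ge2$,
$$\mathbb E(|w_1|-r)_+^k=k(k-1)\int_0^\infty v^{k-2}\varphi(r+v)\,dv\le k!\,p(r)\chi(r)^k.$$
By the Bernstein and Chernoff inequalities, both $\sum_{j\notin S}(|w_j|-r)_+$ and $\#\{j\notin S:|w_j|>r\}$ lie within a factor $2$ of their means, with probability at least $1-4e^{-cnp(r)}$. We use this at $r=r_\gamma$ for one small and one large constant $\gamma$, chosen below. By (12), the failure probability is at most $Ce^{-u}$ when $u\le ch$. We also assume (8) and $\|a_S\|^2\lesssim h$.

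For $s=\sigma r/(1+2\alpha\sigma r)$ and $j\notin S$, we have $1\le a_j\lesssim1$, and $\theta_j>s$ exactly when $|w_j|>r$. Moreover,
$$(1+2\alpha\sigma r)\Phi(s)=\sigma r\|a_S\|^2-\sigma\sum_{j\notin S}a_j(|w_j|-r)_+. \tag{13}$$
Let $s_+$ correspond to the small $\gamma$. Some $|w_j|$ with $j\notin S$ exceeds $r_\gamma$, so $s_+<\theta^*\le\bar s$ and $\sigma r_\gamma<\beta$. By (8), $\|a_S\|^2\ge(h-g)(1+2\alpha\beta)^2$. Hence
$$\Phi(s_+)\ge\sigma h(1+2\alpha\sigma)(1-C\sqrt\gamma)(1-g/h-C\gamma)\ge\mu+\sigma h/2$$
when $\gamma$ and $g/h$ are small enough.

Let $s_-$ correspond to the large $\gamma$. The right side of (13) is then at most $\sigma hr_\gamma(C-\gamma/2)\le-c\sigma h$, and $1+2\alpha\sigma r_\gamma\lesssim1$. Finally,
$$\Phi'(s)=\|a_S\|^2+\sum_{j\notin S,\,\theta_j>s}a_j^2$$
is nonincreasing, so the slope bounds follow from the two counts and (12). ∎

The two levels in Lemma 3.1 differ by $\mu$, because the proxy contains the noise on $S$. This shift can be estimated, which leads to the following rule.

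**Corrected rule.** Form $\Phi$ and $\theta^*$ with $\widetilde S$ in place of $S$. Set
$$\widetilde\mu=\frac{2\alpha h}{n}\sum_{j\notin\widetilde S}y_j^2,\qquad\widetilde s=\min\{\Phi^{-1}(\widetilde\mu),\theta^*\},$$
and return the corresponding parameter $\widetilde t$. Given $\widetilde S$, it is computed exactly by sorting the $\theta_j$.

**Theorem 3.3.** *Assume (A1)–(A4), and let $\beta,g$ be as in (8). With probability at least $1-Ce^{-u}$ the following hold.*

1. *If $\omega\le c\beta$ and $L_\epsilon\le c\sigma h$, then*
$$|t_{\rm opt}-\widehat t|\lesssim\frac{(\sigma+\epsilon)\sqrt{u(h+u)}+\epsilon^2(h+u)+\alpha\sigma^2h+g\beta}{K}.$$
2. *If $\widetilde S=S$ and $L_0\le c\sigma h$, then*
$$|t_{\rm opt}-\widetilde t|\lesssim\frac{\sigma\sqrt{u(h+u)}+g\beta}{K}.$$
3. *In all cases, $|t_{\rm opt}-\widehat t|\lesssim\beta+\omega$.*

*For Bernoulli noise with $\beta=\sigma$, the conditions on $L_\epsilon$ and $L_0$ are not needed.*

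*Proof.* Part 3 follows from Lemma 3.1 and (7).

The condition $L_0\le c\sigma h$, with $c$ small, implies the hypothesis of Lemma 3.2. Let $s<s'$ be $L$-roots at levels $\mu_1,\mu_2\in\{0,\mu\}$, with $L<\sigma h/2$. Then $\Phi(s')\le\mu+L<\Phi(s_+)$, so $s'<s_+$. Consequently,
$$K(s'-s)\lesssim\Phi(s')-\Phi(s)\le2L+|\mu_1-\mu_2|. \tag{14}$$
Together with Lemma 3.1 and (7), this proves part 1.

For part 2, Bernstein's inequality and $n\ge h$ give $|\widetilde\mu-\mu|\lesssim\sigma^2(\sqrt{hu}+u)\lesssim L_0$. Hence $\Phi^{-1}(\widetilde\mu)<s_+<\theta^*$, and $\widetilde s$ is a $CL_0$-root at level $\mu$. Apply (14) with equal levels.

For Bernoulli noise with $\beta=\sigma$, we have $\theta_j=\bar s$ for all $j\notin S$. Thus $\Phi'\ge m\ge K$ on all of $(0,\bar s)$, and (14) holds for every $L$. Since $\theta^*=\bar s$, the point $\widetilde s$ is again a $CL_0$-root at level $\mu$. ∎

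**Remark 3.4.** The values of $K$ in the Introduction are obtained as follows.

- For Bernoulli noise, $r_1=n/m$ and $K=n$.
- For uniform noise, $\varphi=\sqrt3p^2/2$ and $r_1\asymp1$, so $K^2=2nhr_1/\sqrt3\asymp mh$.
- For Gaussian noise and $r\gtrsim1$, we have $\chi(r)\asymp1/r$ and $p(r)\asymp e^{-r^2/2}/r$. Thus $n/h\asymp r_1^3e^{r_1^2/2}$ and $K\asymp hr_1^2\asymp h\log(m/h)$.

### 3.2 Bernoulli noise

We now specialize to the hypotheses of (1).

**Corollary 3.5.** *Let the noise be Bernoulli and let $|x_i|\ge2\sigma$ on $S$. The following hold with probability at least $1-Ce^{-u}$ over all the data. The constants in the sample sizes and error bounds may also depend on $u$ and $\lambda_h$.*

1. *If $N\ge C\max\{h,\sigma m\log(2h)\}$, the PCA rule satisfies (2).*
2. *If $Ch\le N<C\sigma m\log(2h)$, it satisfies $|t_{\rm opt}-\widehat t|\lesssim\sigma^2m\log(2h)/N$.*
3. *If $N\ge C\log m$, then $|t_{\rm opt}-\widetilde t|\lesssim\sigma\sqrt h/m$.*

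*Proof.* Take $\beta=\sigma$, $g=0$ and $K=n\ge m/2$. In the first two cases, Lemma 2.1 gives $\epsilon^2\lesssim\sigma^2m/N$. In case 1 this yields $\omega\le c\sigma$, so Theorem 3.3(1) applies. In case 2 we have $\sigma\lesssim\sigma^2m\log(2h)/N$ and $\omega\lesssim\epsilon^2\log(2h)+\sigma^2$, so Theorem 3.3(3) gives the claim. Case 3 combines Lemma 2.1(2) and Theorem 3.3(2). ∎

In case 1 the bound is smaller than (1) by a factor of order at least $\sqrt{m/h}$. In case 2 the sampling term of (1) is squared, up to a logarithm. In case 3 the sampling term disappears and the remaining term is divided by $\sqrt m$, which also improves on the version of (1) for bounded $y$.

### 3.3 Optimality

A *rule* is any measurable function $T$ of $y$ and of data independent of $(x,w)$. It may use unlimited training data, and it may know $S$, $\sigma$ and the laws of $x$ and $w$.

**Theorem 3.6.** *Let the noise satisfy (A3) and (A4), and let $h\ge C$. Suppose that $\mathbb P(\|\eta\|_\infty>\beta)\le c$ for some $\beta\in[\sigma,1/6]$. There is a signal law satisfying (A1) and (A2), with $\lambda_h\ge1/9$ and $|x_i|\ge2\beta$ on $S$, such that every rule obeys*
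$$\mathbb P\big(|T-t_{\rm opt}|\ge c\,\sigma\sqrt h/K\big)\ge\tfrac13 .$$

*Proof.* For $i\in S$ let $x_i=\varsigma_i/2+\sigma w_i'$. Here the $\varsigma_i$ are uniform signs, the $w_i'$ have the law of $w_1$ conditioned on $\sigma|w_1|\le\beta$, and all variables are independent. The $x_i$ are i.i.d. and symmetric, with $1/3\le|x_i|\le2/3$. This gives (A2) and $\lambda_h\ge1/9$, and (A1) follows from Khintchine's inequality.

Let $\Omega=\{\|\eta\|_\infty\le\beta\}$ and $\mathbb Q=\mathbb P(\,\cdot\mid\Omega)$. Exchanging $w_S$ and $w'$ preserves $\mathbb Q$ and leaves $y$ unchanged. It therefore leaves $T$, $b$ and $\Phi$ unchanged. Let $s'_{\rm opt}$ and $t'_{\rm opt}$ be the optimal parameters after the exchange.

Apply Lemmas 3.1 and 3.2 with $g=0$ and a large constant $u$. If $h$ is large, then with $\mathbb Q$-probability at least $0.95$ both $s_{\rm opt}$ and $s'_{\rm opt}$ lie in $(s_-,s_+)$, with $s_+<\bar s$ and $\Phi'\lesssim K$ on this interval. Since $g=0$, (11) is an identity, and so
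$$\Phi(s_{\rm opt})-\Phi(s'_{\rm opt})=\sigma\sum_{i\in S}b_i(w_i-w_i').$$
Under $\mathbb Q$ the summands are i.i.d. and symmetric, and $1\le|b_i|\lesssim1$. Their third absolute moments are bounded. Their variance is at least $2\mathbb E(w_i')^2$, which is at least $1$ because the truncation removes an event of probability at most $c$ and $\mathbb Ew_1^4\lesssim1$. By the Berry–Esseen theorem, the sum has modulus at least $\sqrt h/10$ with $\mathbb Q$-probability at least $0.9$.

By (7), we get $|t_{\rm opt}-t'_{\rm opt}|\ge2c\sigma\sqrt h/K$ with $\mathbb Q$-probability at least $0.85$. On this event $T$ misses one of the two parameters by at least $c\sigma\sqrt h/K$. The two errors have the same law under $\mathbb Q$. Hence the probability in the theorem is at least $0.42\,\mathbb P(\Omega)\ge1/3$. ∎

At fixed confidence, this matches Theorem 3.3(2) with $g=0$ for each noise law in the class. It also shows that (1) does not extend to Gaussian noise, for any rule, when $h\log(m/h)\ll\sqrt m$.

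## 4 General matrices

We now drop (A4) and the restriction $A=\mathrm{Id}$. For $v\in\operatorname{range}A$ let $\mathcal D(v)=\operatorname{argmin}\{J(z):Az=v\}$. We assume exact recovery from noiseless data, which is automatic for injective $A$.

- **(A5)** $\mathcal D(Ax)=x$ almost surely.

Let $\kappa=\max_I\|A_I^\dagger\|\ge1$. For injective $A$ this equals $\|A^\dagger\|$.

**Lemma 4.1.** *If each of $z,z'$ is either $x$ or a point of the path, then $\|z-z'\|\le\kappa\|A(z-z')\|$.*

*Proof.* These points satisfy $z=\mathcal D(Az)$, so it suffices to show that $\mathcal D$ is $\kappa$-Lipschitz. This is clear for injective $A$, so let $\alpha>0$.

If $v_k\to v$, then $J(\mathcal D(v_k))\le J(\mathcal D(v)+A^\dagger(v_k-v))\to J(\mathcal D(v))$. Coercivity and uniqueness imply that $\mathcal D$ is continuous. If $\mathcal D(v)$ has support $I$ and signs $\varsigma$, the Lagrange conditions give
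$$\mathcal D(v)_I=A_I^\dagger v-(2\alpha)^{-1}(\mathrm{Id}-A_I^\dagger A_I)\varsigma .$$
Thus $\mathcal D$ is a continuous selection from finitely many $\kappa$-Lipschitz affine maps. Along any segment it is piecewise affine with these pieces, hence $\kappa$-Lipschitz. ∎

We compare the loss with $G(\tau)=F_\tau(x)-F_\tau(z_\tau)$. Up to an affine term, $-G$ is the minimum value function, whose concavity is classical [IT09]. Put
$$\tau_0=\min\{\tau\ge0:J(z_\tau)\le J(x)\}.$$
A related link between optimal tuning and the constraint $J(z)\le J(x)$, at the level of risks, appears in [OH16].

**Lemma 4.2.** *For all $\tau\ge0$,*
$$G(\tau)-G(\tau_0)\ge\|A(z_\tau-z_{\tau_0})\|^2+2\alpha\tau\|z_\tau-z_{\tau_0}\|^2, \tag{15}$$
$$G(\tau)\ge\|A(z_\tau-x)\|^2+2\alpha\tau\|z_\tau-x\|^2. \tag{16}$$
*Equality holds in (16) if $z_\tau$ and $x$ have the same signs on $S$.*

*Proof.* Expanding the squares and using (6) gives, for every $z$,
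$$F_\tau(z)-F_\tau(z_\tau)=\|A(z-z_\tau)\|^2+2\alpha\tau\|z-z_\tau\|^2+2\tau\big(\|z\|_1-\langle q_\tau,z\rangle\big).$$
The last term is nonnegative. Taking $z=x$ gives (16) and the equality case. Next,
$$G(\tau)-G(\tau_0)=F_\tau(z_{\tau_0})-F_\tau(z_\tau)+2(\tau-\tau_0)\big(J(x)-J(z_{\tau_0})\big).$$
By continuity, either $J(z_{\tau_0})=J(x)$ or $\tau_0=0$. In both cases the last term is nonnegative, and (15) follows. ∎

**Theorem 4.3.** *Assume (A1)–(A3) and (A5). Let $u\le h$ and $\rho=C(\kappa\sigma\sqrt{\log d+u}+\epsilon)$. Outside an event of probability at most $Ce^{-u}$, the condition $\min_{i\in S}|x_i|>\kappa\rho\sqrt h$ implies*
$$|t_A-\widehat t|\lesssim\kappa\sigma\sqrt{\frac uh}+\epsilon+\alpha\kappa^2\rho^2 .$$

*Proof.* Let $\nu=A_S^\dagger\eta$, so that $\Pi\eta=A_S\nu$, and let $\tau_1=\|A^\top\eta\|_\infty$. By (3) and a union bound, we may assume
$$\|x\|\lesssim\sqrt h,\qquad\|\Pi\eta\|\lesssim\sigma\sqrt h,\qquad\|(\widehat\Pi-\Pi)y\|\lesssim\epsilon\sqrt h,$$
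$$\tau_1\lesssim\sigma\sqrt{\log d+u},\qquad|\langle\operatorname{sgn}x_S+2\alpha x_S,\nu\rangle|\lesssim\kappa\sigma\sqrt{hu}.$$
Let $v$ be $Ax$ or $\widehat\Pi y=Ax+\Pi\eta+(\widehat\Pi-\Pi)y$, and let $\tau$ minimize $R_v$. Since $|dt/d\tau|\le2$, it suffices to bound $|\tau-\tau_0|$ in both cases.

*Localization.* With $\Delta=z_{\tau_1}-x$, we have
$$J(x)-J(x+\Delta)\le\|\Delta_S\|_1-\|\Delta_{S^c}\|_1+2\alpha\|x\|\|\Delta\|.$$
Since $\langle A^\top\eta,\Delta\rangle\le\tau_1\|\Delta\|_1$, Lemma 4.1 yields
$$G(\tau_1)\le-\|A\Delta\|^2+4\tau_1\kappa(\sqrt h+\alpha\|x\|)\|A\Delta\|\lesssim\kappa^2\tau_1^2h.$$
By Lemma 4.2, $\|A(z_{\tau_0}-x)\|^2\le G(\tau_0)\le G(\tau_1)$. By the minimality of $\tau$,
$$\|A(z_\tau-x)\|\le\|A(z_{\tau_0}-x)\|+2\|v-Ax\|\le\rho\sqrt h.$$
So $z_\tau$ and $z_{\tau_0}$ lie within $\kappa\rho\sqrt h$ of $x$, and both have its signs on $S$. At both parameters, (6) takes the form
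$$A_S^\top(y-Az_\tau)=\tau\big(\operatorname{sgn}x_S+2\alpha(z_\tau)_S\big). \tag{17}$$
The left side has norm at most $\|\Pi\eta\|+\rho\sqrt h\le2\rho\sqrt h$. The entries in parentheses have modulus at least $1$, so $\tau\le2\rho$. The gap condition and $\|x\|\lesssim\sqrt h$ also give $\kappa\rho\lesssim1$.

*Speed of the path.* Put $\delta=z_{\tau_0}-z_\tau$, $D=\|A\delta\|$ and $\xi=\operatorname{sgn}x_S+2\alpha(z_{\tau_0})_S$. Subtracting the two instances of (17) gives
$$A_S^\top A\delta=(\tau-\tau_0)\xi-2\alpha\tau\delta_S. \tag{18}$$
Since $\|\xi\|\ge\sqrt h$ and $\|\delta\|\le\kappa D$, we obtain
$$\sqrt h\,|\tau-\tau_0|\le(1+2\alpha\tau\kappa)D\lesssim D. \tag{19}$$

*Comparison of losses.* Put $\Delta_0=z_{\tau_0}-x$. By (15) and equality in (16),
$$R_{Ax}(\tau)-R_{Ax}(\tau_0)\ge D^2+4\alpha\tau\langle\Delta_0,\delta\rangle-2\alpha(\tau-\tau_0)\|\Delta_0\|^2\ge D^2-C\alpha\kappa^2\rho^2\sqrt h\,D.$$
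Since $R_v(\tau)\le R_v(\tau_0)$, the left side is at most $2|\langle A\delta,v-Ax\rangle|$. This vanishes for $v=Ax$. For $v=\widehat\Pi y$, use (18), (19) and $\|\Delta_0\|,\|\nu\|\le\kappa\rho\sqrt h$ to get
$$|\langle A\delta,\Pi\eta\rangle|\le|\tau-\tau_0||\langle\xi,\nu\rangle|+2\alpha\tau\kappa D\|\nu\|\lesssim\big(\kappa\sigma\sqrt u+\alpha\kappa^2\rho^2\sqrt h\big)D.$$
Also $|\langle A\delta,(\widehat\Pi-\Pi)y\rangle|\lesssim\epsilon\sqrt h\,D$. Hence $D\lesssim\kappa\sigma\sqrt u+(\epsilon+\alpha\kappa^2\rho^2)\sqrt h$, and (19) completes the proof. ∎

**Remark 4.4.** For PCA, $\epsilon$ is bounded by Lemma 2.1(1). Under Lemma 2.1(2), projecting onto $\operatorname{range}A_{\widetilde S}$ gives $\epsilon=0$, and the term containing $\alpha$ is then of second order in $\sigma$. The leading order $\sigma/\sqrt h$ cannot be improved in general, by Theorem 3.6 with $A=\mathrm{Id}$, $m=2h$ and small $\sigma$.

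The choice of loss in Theorem 4.3 is essential. The next result is proved in Appendix A.2.

**Proposition 4.5.** *Let $\alpha=0$, $h\ge C$ and $\sigma\le1/8$, and let the noise be Bernoulli. There are a square matrix $A$ of size $O(h)$, with $\|A\|=1$ and $\kappa=\sqrt3$, and a signal law satisfying (A1) and (A2), with $|x_i|\ge3/8$ on $S$, such that $1-t_{\rm opt}\le4\sigma$ and every rule obeys*
$$\mathbb P(|T-t_{\rm opt}|\ge c\sigma)\ge c.$$

In this example, at high confidence, no rule improves in order on the constant choice $T=1$.

## 5 Conclusion and future work

For denoising, the optimal parameter error is the fluctuation $\sigma\sqrt h$ of one unobserved scalar divided by the slope $K$. For general matrices a similar reduction works for the prediction loss and fails for the Euclidean loss.

We have not shown that the terms containing $\epsilon$ or $g$ are optimal. Theorem 4.3 needs a larger gap than Theorem 3.3, and $\kappa$ can be large when $A$ is not injective. Weakening these requirements, and finding the analogue of $K$ for a given matrix, remain open.

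## A Appendix: Supplementary proofs

### A.1 Proof of Lemma 2.1

For part 1, let $H=\widehat\Sigma(Ax)$. By (4), with probability at least $1-e^{-u}$ we have $\|H-\Sigma(Ax)\|\le\lambda_h/2$. Then $\|H\|\lesssim1$, and $\Pi$ projects onto the leading $h$-dimensional eigenspace of $H+\sigma^2\mathrm{Id}$, with spectral gap at least $\lambda_h/2$.

Write the training samples as $Ax^{(k)}+\sigma w^{(k)}$, and put $X=N^{-1}\sum_kAx^{(k)}(w^{(k)})^\top$. Then
$$E:=\widehat\Sigma(y)-H-\sigma^2\mathrm{Id}=\sigma(X+X^\top)+\sigma^2(\widehat\Sigma(w)-\mathrm{Id}).$$
Given the signals, $\langle v,Xv'\rangle$ has sub-Gaussian norm $\lesssim\sqrt{\|H\|/N}$ for unit vectors $v,v'$. A union bound over two $1/4$-nets gives $\|X\|\lesssim\vartheta:=\sqrt{(m+u)/N}$. With (4), this yields $\|E\|\lesssim\sigma\vartheta+\sigma^2\vartheta^2$.

By the Davis–Kahan theorem, the distance between the two spectral projections is at most $2\|E\|$ divided by the gap. This proves the claim if $\sigma\vartheta\le1$. Otherwise the claim is trivial.

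For part 2, we have $\Sigma(A^\dagger y)_{jj}=\Sigma(x)_{jj}+\sigma^2\|(A^\dagger)^\top e_j\|^2$. The first term vanishes off $S$. On $S$ it is at least $\lambda_h$, because $\|A\|\le1$. Under either hypothesis, the diagonal entries on $S$ therefore exceed the others by at least $\lambda_h/2$, and $\|A^\dagger y\|_{\psi_2}\lesssim1$. By (4) with $r=1$ and a union bound, every diagonal entry is estimated with error less than $\lambda_h/4$. ∎

### A.2 Proof of Proposition 4.5

*A block with a concave kink.* Let $k=\sqrt{3/7}$, $v_1=(2k,k)$ and $v_2=(4,-5)/\sqrt7$. Define $B$ by $Bv_1=(1,1)$ and $Bv_2=(1,-1)$. Checking inner products on this basis gives
$$B^\top B=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix},$$
with eigenvalues $1$ and $1/3$. Let $f_j(r)$ be the squared norm of the minimizer of $\|B(z-v_j)\|^2+2r\|z\|_1$. By (6), this minimizer is:

- $(2k-r,\,k-r)$ on $[0,k]$ and $((5k-3r)/2,\,0)$ on $[k,5k/3]$, for $j=1$;
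- $(0,\,\frac32(r-2/\sqrt7))$ on $[4/(3\sqrt7),2/\sqrt7]$, for $j=2$. This interval contains $k$ in its interior.

Both $f_j$ are Lipschitz and vanish for $r\ge2$. At $k$, the slope of $f_1$ drops from $-2k$ to $-3k$, while $f_2$ is smooth. Hence $k$ is never a local minimizer of
$$Q_\gamma(r)=\gamma r^2+\tfrac12\big(f_1(r)+f_2(r)\big).$$
The difference $\min_{[0,k]}Q_\gamma-\min_{[k,2]}Q_\gamma$ is continuous in $\gamma$. It is positive for small $\gamma>0$ and negative for large $\gamma$. Fix a $\gamma$ at which it vanishes. Then $Q_\gamma$ has global minimizers $r_-<k<r_+\le2$.

*The model.* Let $A=\operatorname{diag}(\mathrm{Id}_h,B,\dots,B)$, with $l=\lceil h/\gamma\rceil$ copies of $B$, and let $S=\{1,\dots,h\}$. On $S$ put $x_i=\varsigma_i/2+\sigma w_i'$, where $\varsigma_i,w_i'$ are independent uniform signs. Let $l_1$ be the number of $B$-blocks whose noise is $\pm(1,1)$, and set
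$$Z=\sum_{i\in S}\varsigma_iw_i,\qquad Z'=\sum_{i\in S}\varsigma_iw_i'.$$
The variables $l_1$, $Z$ and $Z'$ are independent.

For $\tau\ge2\sigma$ the $B$-blocks of $z_\tau$ vanish and the loss is nondecreasing. Hence $1-t_{\rm opt}\le4\sigma$. Since $|y_i|\ge2\sigma$ on $S$, for $0\le r\le2$ we have
$$\sigma^{-2}\|z_{\sigma r}-x\|^2=h+lQ_\gamma(r)+P(r)-2rZ,$$
where
$$P(r)=(h-l\gamma)r^2+(l_1-l/2)\big(f_1(r)-f_2(r)\big).$$
With probability at least $3/4$ we have $|l_1-l/2|\le\sqrt l$, and then $P$ is $C_1\sqrt h$-Lipschitz on $[0,2]$. On this event, $Z\ge C_1\sqrt h$ makes $P(r)-2rZ$ strictly decreasing, which forces the optimal $r$ to be at least $r_+$. Likewise, $Z\le-C_1\sqrt h$ forces it to be at most $r_-$.

By the central limit theorem, for large $h$ the events $|l_1-l/2|\le\sqrt l$, $Z\ge C_1\sqrt h$ and $Z'\le-C_1\sqrt h$ hold together with probability bounded below by a positive constant. Exchanging $w_S$ and $w'$ preserves the joint law and the observation $y$, and it exchanges $Z$ and $Z'$. On the above event it therefore moves $t_{\rm opt}$ by at least a constant multiple of $\sigma$. We conclude as in Theorem 3.6. ∎
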